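\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\RR}{\mathscr{R}}
\newcommand{\ZZ}{\mathscr{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}

\title[Error bounds of regularized gap functions]{A short proof of the error bounds of regularized gap functions for polynomial variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Variational inequality, Regularized gap function, Error bound, {\L}ojasiewicz gradient inequality, Active set}
\subjclass{90C33, 90C31, 49J52, 14P10}

\begin{document}

\begin{abstract}
Dinh and Ph\d{a}m obtained a nonsmooth {\L}ojasiewicz gradient inequality and H\"older error bounds, with explicit exponents, for the regularized gap function of a polynomial variational inequality. We prove these results, under the same hypotheses, from two elementary lemmas and one application of the D'Acunto--Kurdyka inequality at a single point. No stability theory for maximizers or Lagrange multipliers is needed. The resulting exponents are at least as good as the original ones, and are better when the constraint set is convex or there are more constraints than variables.
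\end{abstract}

\maketitle

\section{Introduction}

Given a map $F \colon \R^n \to \R^n$ and a nonempty closed set $\Omega \subset \R^n,$ the {\em variational inequality} asks for a point $x \in \Omega$ with
\begin{equation}\label{VI}
\langle F(x), y - x \rangle \ge 0 \quad \textrm{for all} \quad y \in \Omega. \tag{VI}
\end{equation}
A standard merit function for this problem is the {\em regularized gap function} of Auchmuty \cite{Auchmuty} and Fukushima \cite{Fukushima}. For a fixed $\rho > 0$ it is given by
\begin{equation}\label{Gap}
\psi(x) := \sup_{y \in \Omega} \phi(x, y), \qquad
\phi(x, y) := \langle F(x), x - y \rangle - \frac{\rho}{2} \|x - y\|^2 .
\end{equation}
Since $\phi(x, x) = 0,$ we have $\psi \ge 0$ on $\Omega.$ For convex $\Omega,$ the set
$$\ZZ := \{x \in \Omega : \psi(x) = 0\}$$
consists exactly of the solutions of \eqref{VI}. An error bound estimates the distance to $\ZZ$ by a power of $\psi.$ When $\Omega$ is convex and $F$ is strongly monotone, such bounds are established in \cite{Huang, Ng, Wu}; the monograph \cite{Facchinei} describes their role in algorithms.

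Suppose that $F$ is polynomial and that $\Omega$ is cut out by $r$ polynomial inequalities and $s$ polynomial equations, all degrees being at most $d.$ Under the Mangasarian--Fromovitz constraint qualification, and with no monotonicity, convexity or boundedness, the main theorem of Dinh and Ph\d{a}m \cite[Theorem~4.1]{DP} states that if $\ZZ \ne \emptyset,$ then each compact set $K$ admits a constant $c > 0$ with
\begin{equation}\label{Known}
c \dist(x, \ZZ) \le [\psi(x)]^{\beta} \ \textrm{ on } \Omega \cap K, \qquad
\beta = \frac{1}{\RR\big(n(n + 3) + (r + s)(n + 2), d + 2\big)}.
\end{equation}
Here $\RR(M, D) := D(3D - 3)^{M - 1}.$ For convex $\Omega$ they obtain $\beta = 1/\RR(2n + 2r + 2s, d + 2)$ \cite[Theorem~4.2]{DP}. Both bounds come from a nonsmooth gradient inequality for $\psi$ \cite[Theorem~3.1]{DP}. We give a short proof of all three theorems.

The proof in \cite{DP}, which is the only earlier one we know, builds on an idea of Li, Mordukhovich, Nghia and Ph\d{a}m \cite{LMNP, LMP}. One treats maximizers, convex weights and Lagrange multipliers as extra variables of a polynomial, and applies the smooth gradient inequality of D'Acunto and Kurdyka \cite{DK} to that polynomial. We keep this idea. In \cite{DP}, however, the polynomial is fixed in advance, and most of the work goes into controlling how the extra variables move with $x.$ Three set-valued maps are shown to be upper H\"older continuous, by means of the Tarski--Seidenberg theorem and the classical {\L}ojasiewicz inequality. Three kinds of subdifferential are estimated, and local inequalities are then patched over a finite cover.

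We reverse the order: we first take a sequence that violates the gradient inequality, and {\em choose the polynomial afterwards}. Along a subsequence the same constraints carry the multipliers, so they can be treated as equations and all other constraints can be discarded. The extra variables are bounded and hence have a cluster point. We never have to locate that point, because only the value of the polynomial there matters. All the steps just listed disappear. The polynomial also becomes smaller, so that $r + s$ is replaced by $\min\{n, r + s\}$ and, in the convex case, $d + 2$ by $d + 1.$

Two related results should be mentioned. Yu, Li and Pong \cite{YLP} transfer {\L}ojasiewicz exponents to {\em infimal} value functions without H\"older estimates, using outer semicontinuity of the minimizers and a uniformized gradient inequality. Basu and Mohammad-Nezhad \cite{BM} use elimination theory to obtain semialgebraic {\L}ojasiewicz inequalities whose exponents do not depend on the number of polynomials.

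Section~\ref{Section2} states the results that we quote; nothing proved in \cite{DP, LMNP, LMP} is assumed. The gradient inequality is proved in Section~\ref{Section3}, and the error bounds in Section~\ref{Section4}.

\section{Preliminaries}\label{Section2}

Norms and distances are Euclidean. The symbols $\B_\epsilon(x),$ $\B$ and $\co A$ stand for the closed ball of radius $\epsilon$ about $x,$ the closed unit ball and the convex hull of $A.$ Terms of a subsequence keep their original indices.

\subsection{The Clarke subdifferential}
For a function $f$ that is Lipschitz near $x \in \R^n,$ the set $\partial^\circ f(x)$ is the convex hull of all limits of $\nabla f(x^k),$ where $x^k \to x$ runs through points of differentiability of $f.$ We need two textbook facts about it. First, if $f(x) > 0,$ $\alpha, \eta > 0$ and $a \in \R^n,$ the sum and chain rules \cite[Proposition~2.3.3 and Theorem~2.3.9]{Clarke1983} give
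\begin{equation}\label{Calculus}
\partial^\circ \big(f^\alpha + \eta \|\cdot - a\|\big)(x) \subset \alpha [f(x)]^{\alpha - 1} \partial^\circ f(x) + \eta \B.
\end{equation}
The second fact concerns a set
\begin{equation}\label{Omega}
\Omega = \{x \in \R^n : g_i(x) \le 0 \textrm{ for } 1 \le i \le r, \ \ g_i(x) = 0 \textrm{ for } r < i \le r + s\}
\end{equation}
with smooth $g_i.$ Call $\nu \in \R^{r + s}$ {\em admissible at} $x \in \Omega$ if $\nu_i \ge 0$ and $\nu_i g_i(x) = 0$ for all $i \le r.$

\begin{theorem}[{Fritz John rule, \cite[Theorem~6.1.1]{Clarke1983}}]\label{FJ}
If $x$ minimizes $f$ on $\Omega$ and $f$ is Lipschitz near $x,$ then
$0 \in \nu_0\, \partial^\circ f(x) + \sum_{i = 1}^{r + s} \nu_i \nabla g_i(x)$
for some $\nu_0 \ge 0$ and some $\nu$ admissible at $x,$ with $(\nu_0, \nu) \ne 0.$
\end{theorem}

\subsection{The gradient inequality for polynomials}
Our only tool from real algebraic geometry is the following theorem, which is also quoted in \cite{DP}.

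\begin{theorem}[{D'Acunto--Kurdyka, \cite[Theorem~4.2]{DK}}]\label{DKTheorem}
Let $D \ge 2,$ let $P$ be a polynomial on $\R^M$ of degree at most $D,$ and let $\bar{u} \in \R^M.$ For some $c > 0$ and all $u$ near $\bar{u},$
$$\|\nabla P(u)\| \ge c\, |P(u) - P(\bar{u})|^{1 - 1/\RR(M, D)}.$$
\end{theorem}

In \cite{DK} the degree equals $D$ and $\nabla P(\bar{u}) = 0.$ The form above follows, since $\RR$ increases with $D$ and the inequality is trivial if $P$ is constant or $\nabla P(\bar{u}) \ne 0.$

\section{The gradient inequality for the regularized gap function}\label{Section3}

In the rest of the paper, $g_1, \ldots, g_{r + s}$ and the components of $F$ are polynomials of degree at most $d,$ where $d \ge 1,$ and the set $\Omega$ in \eqref{Omega} is nonempty. The function $\phi$ in \eqref{Gap} is then a polynomial of degree at most $d + 1.$ Put
$$m := \min\{n, r + s\}, \qquad \Omega(x) := \{y \in \Omega : \phi(x, y) = \psi(x)\}.$$
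The first lemma is classical (cf.\ \cite{Clarke1975, Fukushima}).

\begin{lemma}\label{Lemma31}
\ 
\begin{enumerate}
\item[(i)] The sets $\Omega(x)$ are nonempty, and uniformly bounded when $x$ ranges over a bounded set. They are singletons if $\Omega$ is convex.
\item[(ii)] $\psi$ is locally Lipschitz, and $\partial^\circ \psi(x) \subset \co \{\nabla_x \phi(x, y) : y \in \Omega(x)\}.$
\end{enumerate}
\end{lemma}

\begin{proof}
With $T(x) := x - F(x)/\rho,$ completing the square gives
$$\phi(x, y) = \frac{1}{2\rho} \|F(x)\|^2 - \frac{\rho}{2} \|y - T(x)\|^2.$$
So $\Omega(x)$ is the set of points of $\Omega$ nearest to $T(x),$ which proves (i). It also follows that $\psi = \frac{1}{2\rho}\|F\|^2 - \frac{\rho}{2} \dist(T(\cdot), \Omega)^2$ is locally Lipschitz.

Let $\psi$ be differentiable at points $x^k \to x,$ and pick $y^k \in \Omega(x^k).$ The nonnegative function $\psi - \phi(\cdot, y^k)$ vanishes at $x^k,$ so $\nabla \psi(x^k) = \nabla_x \phi(x^k, y^k).$ By (i) and continuity, $\{y^k\}$ has a cluster point $y \in \Omega(x).$ Thus the limit of $\nabla \psi(x^k),$ if it exists, equals $\nabla_x \phi(x, y).$
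\end{proof}

\begin{definition}
The {\em Mangasarian--Fromovitz constraint qualification} (MFCQ) on $\Omega$ requires two things at each $x \in \Omega.$ The vectors $\nabla g_i(x),$ $i > r,$ are linearly independent, and some vector $e$ orthogonal to all of them has $\langle \nabla g_i(x), e \rangle < 0$ whenever $i \le r$ and $g_i(x) = 0.$
\end{definition}

We use (MFCQ) only through the implication
\begin{equation}\label{Dual}
\nu \textrm{ is admissible at } x \ \textrm{ and } \ \sum_i \nu_i \nabla g_i(x) = 0 \quad \Longrightarrow \quad \nu = 0.
\end{equation}
To check it, pair the sum with $e$ to get $\nu_i = 0$ for $i \le r,$ and then use linear independence. For $x \in \Omega$ consider the convex cone
$$N(\Omega, x) := \Big\{\sum_i \nu_i \nabla g_i(x) : \nu \textrm{ is admissible at } x \Big\}.$$
Since \eqref{Dual} excludes $\nu_0 = 0$ in Theorem~\ref{FJ}, under (MFCQ) we have, for $f$ Lipschitz near $x,$
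\begin{equation}\label{KKT}
x \textrm{ minimizes } f \textrm{ on } \Omega \quad \Longrightarrow \quad 0 \in \partial^\circ f(x) + N(\Omega, x).
\end{equation}

\begin{theorem}\label{Theorem31}
Suppose that {\rm (MFCQ)} is satisfied on $\Omega,$ and let
\begin{equation}\label{Alpha1}
\alpha := \frac{1}{\RR\big(n(n + 3) + m(n + 2), d + 2\big)}.
\end{equation}
Then every $\bar{x} \in \Omega$ admits $c, \epsilon > 0$ such that
\begin{equation}\label{Gradient}
\|w\| \ge c\, |\psi(x) - \psi(\bar{x})|^{1 - \alpha}
\end{equation}
for all $x \in \Omega \cap \B_\epsilon(\bar{x})$ and all $w \in \partial^\circ \psi(x) + N(\Omega, x).$ If $\Omega$ is convex, the same is true with
\begin{equation}\label{Alpha2}
\alpha := \frac{1}{\RR(2n + 2m, d + 1)}.
\end{equation}
\end{theorem}

The proof rests on the next lemma. It says that, along a subsequence, bounded normal vectors are gradients of one polynomial at a bounded sequence of its zeros. The boundedness argument is the usual one; see \cite{Gauvin} and \cite[Lemma~3.7]{DP}.

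\begin{lemma}\label{Lemma32}
Under {\rm (MFCQ)}, let $x^k \in \Omega$ and $v^k \in N(\Omega, x^k)$ be bounded sequences. After passing to a subsequence, there are a polynomial $L$ on $\R^n \times \R^m$ of degree at most $d + 1$ and a bounded sequence $\mu^k \in \R^m$ such that
$$L(x^k, \mu^k) = 0 \quad \textrm{and} \quad \nabla L(x^k, \mu^k) = (v^k, 0) \quad \textrm{for all } k.$$
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem for cones, $v^k = \sum_i \nu_i^k \nabla g_i(x^k),$ where $\nu^k$ is admissible at $x^k$ and has at most $m$ nonzero entries. The sequence $\{\nu^k\}$ is bounded. Otherwise, along a subsequence, $\|\nu^k\| \to \infty$ and $(x^k, \nu^k/\|\nu^k\|)$ converges, and the limit violates \eqref{Dual}.

Pass to a subsequence along which the nonzero entries of $\nu^k$ lie in one fixed set of indices $I,$ each of them being nonzero for every $k.$ Then $|I| \le m,$ and $g_i(x^k) = 0$ for all $i \in I$ by admissibility. Take
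$$L(x, \mu) := \sum_{i \in I} \mu_i g_i(x), \qquad \mu^k := (\nu_i^k)_{i \in I}.$$
If $|I| < m,$ add unused coordinates to $\mu$ and set them to zero in $\mu^k.$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Theorem31}]
Let $p := n$ for the first assertion and $p := 0$ for the second. If the assertion fails, there are $x^k \to \bar{x}$ in $\Omega$ and $w^k \in \partial^\circ \psi(x^k) + N(\Omega, x^k)$ with
\begin{equation}\label{Bad}
\|w^k\| < \frac{1}{k}\, |\psi(x^k) - \psi(\bar{x})|^{1 - \alpha}.
\end{equation}
By Lemma~\ref{Lemma31} and Carath\'eodory's theorem,
\begin{equation}\label{Split}
w^k = v^k + \sum_{j = 0}^p \lambda_j^k \nabla_x \phi(x^k, y_j^k),
\end{equation}
where $v^k \in N(\Omega, x^k),$ $y_j^k \in \Omega(x^k),$ $\lambda_j^k \ge 0$ and $\sum_j \lambda_j^k = 1.$ As $y_j^k$ minimizes $-\phi(x^k, \cdot)$ on $\Omega,$ \eqref{KKT} gives
$$v_j^k := \nabla_y \phi(x^k, y_j^k) \in N(\Omega, y_j^k).$$
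The $y_j^k$ are bounded by Lemma~\ref{Lemma31}(i), and $w^k \to 0.$ Hence the $v_j^k$ and $v^k$ are bounded.

Apply Lemma~\ref{Lemma32} in turn to $(x^k, v^k)$ and to $(y_j^k, v_j^k),$ $j = 0, \ldots, p.$ Along a common subsequence we obtain polynomials $L, L_j$ and bounded sequences $\mu^k, \mu_j^k.$ In the variables $u := (x, \mu, y_0, \mu_0, \ldots, y_p, \mu_p, \lambda_1, \ldots, \lambda_p),$ define
$$P(u) := L(x, \mu) + \sum_{j = 0}^p \lambda_j \big[\phi(x, y_j) - L_j(y_j, \mu_j)\big], \qquad \lambda_0 := 1 - \sum_{j = 1}^p \lambda_j.$$
This polynomial has $(p + 2)(n + m) + p$ variables. Its degree is at most $d + 2,$ and at most $d + 1$ if $p = 0.$ These are the arguments of $\RR$ in \eqref{Alpha1} for $p = n$ and in \eqref{Alpha2} for $p = 0.$

Let $u^k$ be the point formed by the $k$th terms of our sequences. At $u^k$ the term $L$ vanishes and every square bracket equals $\psi(x^k).$ Hence $P(u^k) = \psi(x^k),$ and each $\partial P/\partial \lambda_j,$ being a difference of two brackets, is zero there. By Lemma~\ref{Lemma32}, the derivatives in $\mu$ and $\mu_j$ are zero too, and so is
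$$\nabla_{y_j} P(u^k) = \lambda_j^k \big[\nabla_y \phi(x^k, y_j^k) - v_j^k\big].$$
Finally, $\nabla_x P(u^k) = w^k$ by \eqref{Split}. Thus
$$P(u^k) = \psi(x^k) \quad \textrm{and} \quad \|\nabla P(u^k)\| = \|w^k\|.$$

The sequence $\{u^k\}$ is bounded, so we may assume that $u^k \to \bar{u}.$ By continuity, $P(\bar{u}) = \psi(\bar{x}).$ Theorem~\ref{DKTheorem} at $\bar{u}$ now yields $c > 0$ with $\|w^k\| \ge c\, |\psi(x^k) - \psi(\bar{x})|^{1 - \alpha}$ for all large $k,$ contrary to \eqref{Bad}.
\end{proof}

\begin{remark}
The polynomial $P$ is modelled on the one in \cite{DP}, where the multipliers of the inequalities are squared so that inactive constraints do no harm. That polynomial contains terms of the form $\lambda \mu^2 g_i(y).$ Its degree is therefore $d + 3,$ rather than the stated $d + 2,$ when some inequality has degree $d.$ This could be repaired by absorbing the weights into the multipliers. Here it does not arise, since fixing $I$ makes the squares unnecessary.
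\end{remark}

\section{The error bounds}\label{Section4}

As in \cite{DP}, we suppose in this section that $\ZZ \ne \emptyset.$ The passage from lower bounds on subgradients to error bounds goes back to Ioffe \cite{Ioffe}. In place of Ekeland's principle we minimize a coercive function, as in \cite{HU}.

\begin{theorem}\label{Theorem41}
Suppose that {\rm (MFCQ)} is satisfied on $\Omega,$ and let $\alpha$ be given by \eqref{Alpha1}. Then every compact set $K \subset \R^n$ admits $c > 0$ such that
$$c \dist(x, \ZZ) \le [\psi(x)]^\alpha \quad \textrm{for all} \quad x \in \Omega \cap K.$$
\end{theorem}

\begin{proof}
If not, there are $x^k \in \Omega \cap K$ with $[\psi(x^k)]^\alpha < \frac{1}{k} \dist(x^k, \ZZ).$ The function $\psi^\alpha + \frac{1}{k} \|\cdot - x^k\|$ is continuous and coercive on the closed set $\Omega,$ so it has a minimizer $z^k \in \Omega.$ Comparison with $x^k$ gives
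$$[\psi(z^k)]^\alpha + \frac{1}{k} \|z^k - x^k\| \le [\psi(x^k)]^\alpha < \frac{1}{k} \dist(x^k, \ZZ).$$
In particular $\|z^k - x^k\| < \dist(x^k, \ZZ),$ so $\psi(z^k) > 0.$ The distances $\dist(x^k, \ZZ)$ are bounded, so $\{z^k\}$ is bounded and $\psi(z^k) \to 0.$ We may therefore assume that $z^k \to \bar{x} \in \ZZ.$ By \eqref{KKT} and \eqref{Calculus},
$$0 \in \alpha [\psi(z^k)]^{\alpha - 1} \partial^\circ \psi(z^k) + \frac{1}{k} \B + N(\Omega, z^k).$$
Since $N(\Omega, z^k)$ is a cone, some $w^k \in \partial^\circ \psi(z^k) + N(\Omega, z^k)$ satisfies
$$\|w^k\| \le \frac{1}{k \alpha} [\psi(z^k)]^{1 - \alpha}.$$
For large $k$ this contradicts \eqref{Gradient} at $\bar{x}.$
\end{proof}

Write $\mathrm{SOL}$ for the set of solutions of \eqref{VI}.

\begin{theorem}\label{Theorem42}
Suppose that $\Omega$ is convex and satisfies {\rm (MFCQ)}, and let $\alpha$ be given by \eqref{Alpha2}. Then every compact set $K \subset \R^n$ admits $c > 0$ such that
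$$c \dist(x, \mathrm{SOL}) \le [\psi(x)]^\alpha \quad \textrm{for all} \quad x \in \Omega \cap K.$$
\end{theorem}

\begin{proof}
Since $\phi(x, x) = 0,$ a point $x \in \Omega$ lies in $\ZZ$ exactly when $x \in \Omega(x),$ that is, when $x$ is the projection of $x - F(x)/\rho$ onto $\Omega.$ For convex $\Omega$ this is equivalent to \eqref{VI}, so $\ZZ = \mathrm{SOL}.$ The preceding proof now applies unchanged, using the second assertion of Theorem~\ref{Theorem31}.
\end{proof}

\begin{remark}
Theorems~\ref{Theorem31}, \ref{Theorem41} and \ref{Theorem42} contain the theorems with the same numbers in \cite{DP}, and in particular \eqref{Known}. Indeed, $m \le r + s$ and $\RR$ increases in both arguments, so in each case our exponent $\alpha$ is at least the exponent $\beta$ of \cite{DP}. It remains to note that $t^{1 - \alpha} \ge t^{1 - \beta}$ for $0 \le t \le 1,$ and that $\psi^\alpha$ is at most a constant multiple of $\psi^\beta$ on $\Omega \cap K.$ Since also $m \le n,$ the error bound always holds with the exponent $1/\RR(2n^2 + 5n, d + 2),$ and with $1/\RR(4n, d + 1)$ for convex $\Omega,$ however many constraints there are. We do not claim that these exponents are optimal.
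\end{remark}

\end{document}
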